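\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xT}{X_1^{\mathrm{teacher}}}
\newcommand{\xP}{X_1^{\mathrm{patch}}}

\title{Closed-Form Couplings on Patches Recover the Ideal Teacher\\
for Stationary and Markov Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flows learn from pairs produced by a pretrained teacher.
\citet{hoppe} found that the closed-form flow of $N$ images in dimension $d$ is a
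poor substitute when $\log N\ll d$. They asked what determines the teacher's
endpoints and whether these can be obtained without training. We study both
questions for the ideal teacher, the exact probability flow of the data
distribution started at a fixed positive noise level, and measure error in mean
square per pixel. First, we prove that relative entropy determines the
endpoints. For any two distributions with finite second moments, the mean
squared distance between their endpoints is at most a universal constant times
their relative entropy, times a doubly logarithmic factor. Second, we show that
the closed-form flow recovers the teacher when it is run on small patches. For
every stationary random field with finite variance, the error vanishes as the
image grows, even if the flow sees only the patches of the image being encoded.
Thus one explicit map, which uses no other data, asymptotically reproduces the
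ideal teachers of all these fields. For Markov random fields with a fixed finite
alphabet and range, stationary or not, $N$ images give error
$\widetilde O(1/\sqrt{\log N})$ at every resolution. In both cases, students with
a bounded Lipschitz constant have asymptotically the same root mean square loss
per pixel on patch pairs as on teacher pairs.
\end{abstract}

\section{Introduction}

A flow model turns noise into data by solving an ODE \citep{song,lipman}.
Rectification shortens this computation by training a student on pairs of data
and noise that a teacher's ODE has connected \citep{liu}. The expensive part is
the teacher, which has to be trained first.

\citet{hoppe} tried to replace it with the probability flow of the empirical
distribution, which has an explicit formula. They add a little noise to a training
image and integrate to the Gaussian end of the path. The result is the added
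noise plus a drift, whose share of the energy they estimate as $\log N/d$. A
trained teacher behaves very differently: its endpoint is nearly a function of
the image. Their paper ends with two questions. What determines the endpoint
that a teacher selects? Can the same selection be made without training one?

The exact flow of the data distribution, which we call the \emph{ideal teacher},
depends on a density in $d$ variables. One might therefore expect its endpoints
to be as hard to find as that density. We show that they are insensitive to any
modelling error that costs $o(d)$ nats, and this leaves room to cut the image
apart. Running the closed-form flow on patches replaces the unfavourable ratio
$\log N/d$ by the logarithm of the number of patches divided by the patch
dimension. The price is the information shared across the cuts.

Our contributions are the following. Throughout, the initial noise level is
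positive and fixed, and recovery means vanishing mean squared error per pixel.
\begin{itemize}
\item \textbf{Relative entropy determines the teacher's endpoint}
(Section~\ref{sec:stability}). We prove a transport--entropy inequality between
two probability flows (Theorem~\ref{thm:stability}). It assumes only finite
second moments, has no explicit dependence on the dimension, and is optimal up to
a constant and a doubly logarithmic factor.
\item \textbf{Closed-form couplings on patches recover the teacher}
(Section~\ref{sec:patch}). For every stationary field with finite variance, the
patches of a single $n\times n$ image suffice as $n\to\infty$, provided that the
patch area diverges and is $o(\log n)$. If the area is much larger than $\log n$,
the flow returns the injected noise instead (Theorem~\ref{thm:stationary}). For
Markov fields with a fixed finite alphabet and range, the number of images needed
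does not depend on the resolution (Theorem~\ref{thm:markov}). Neither result
assumes that correlations decay.
\item \textbf{Lipschitz students see the same training problem}
(Section~\ref{sec:student}). Recovery of the endpoints carries over to the
one-step and Flow Matching losses, uniformly over students with a bounded
Lipschitz constant.
\end{itemize}

\section{Related Work}

\paragraph{Couplings and their reproducibility.}
Minibatch optimal transport gives couplings without a teacher
\citep{pooladian,tong}, while \citet{berthelot} obtain them from a trained
normalising flow. \citet{song} noted that the exact encoding of an image is fixed
by the data distribution. Independently trained models are observed to agree
closely \citep{zhang}, and \citet{wang} analyse this agreement for linear
denoisers. Theorem~\ref{thm:stability} makes the identifiability of the exact
encoding quantitative for general distributions.

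\paragraph{Stability of probability flows.}
The map we study is the inverse of the heat-flow map of \citet{kimmilman}. Its
Lipschitz continuity for Gaussian mixtures is known \citep[see][]{mikulincer}.
The closest stability results are those of \citet{chewi25} and \citet{chewi26}.
They concern the direction from noise to data and assume a uniform upper bound on
the Hessian of the log-density along the flow. We treat the opposite direction
and need no such bound. When one of the two laws is the standard Gaussian, an
inequality of our type follows from the proof by \citet{ottovillani} of the
inequality of \citet{talagrand}. Versions for two arbitrary laws are known for
triangular maps \citep{bogachev} and for optimal transport maps
\citep{kolesnikov}. Their proofs use the triangular or symmetric form of the
Jacobians, which probability flows lack.

\paragraph{Patches and universal coding.}
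\citet{kamb} and \citet{niedoba} use closed-form denoisers on patches to predict
the behaviour of trained networks. \citet{gottwald} and \citet{masuki} prove local
approximation results under structural locality assumptions. Denoising an image
with its own patches goes back to non-local means \citep{buades} and to universal
denoising \citep{weissman}. We also borrow the method of first describing the
empirical distribution of blocks from universal source coding \citep{davisson}.
The new point is that a bound on coding redundancy controls the endpoint of the
entire deterministic flow.

\section{Background}
\label{sec:background}

Let $X\sim P$ be a random vector in $\R^d$ with finite second moment, and let $Z$
be an independent sample from the standard Gaussian $\gamma$. The Gaussian path is
$\alpha_tX+\sigma_tZ$, with differentiable schedules such that $\alpha_1=0$,
$\sigma_1=1$ and $\alpha_t/\sigma_t$ is strictly decreasing. Following
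\citet{hoppe}, we start at $\alpha_\epsilon X+\sigma_\epsilon Z$ and integrate the
probability-flow ODE from $t=\epsilon$ to $t=1$.

Put $u=\alpha_\epsilon/\sigma_\epsilon\in(0,\infty)$. We divide the state by
$\sigma_t$ and use the time $s\in[0,\infty)$ defined by
$\alpha_t/\sigma_t=u_s:=ue^{-s}$. Let $\mu_s^P$ be the law, and also the density,
of $u_sX+Z$. The ODE becomes
\begin{equation}\label{eq:flow}
\frac{\diff y_s}{\diff s}=-m_s^P(y_s),\qquad
m_s^P(y):=\E[u_sX\mid u_sX+Z=y]=y+\nabla\log\mu_s^P(y).
\end{equation}
The \emph{encoder} of $P$ is $S_P(y_0):=\lim_{s\to\infty}y_s$. It is defined on
all of $\R^d$, is $1$-Lipschitz, and sends $\mu_0^P$ to $\gamma$
(Lemma~\ref{lem:flow}). The ideal teacher pairs $X$ with
\[
\xT:=S_P(uX+Z).
\]
For the empirical distribution of points $x^1,\dots,x^N$, the field has the closed
form
\begin{equation}\label{eq:closed}
m_s(y)=u_s\,\frac{\sum_i x^i\exp(-|y-u_sx^i|^2/2)}{\sum_i\exp(-|y-u_sx^i|^2/2)}.
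\end{equation}

We write $|\cdot|$ for the Euclidean norm, $\|V\|_{L^2}=(\E|V|^2)^{1/2}$, $W_2$
for the quadratic Wasserstein distance and $H$ for Shannon entropy. Logarithms
are natural. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Relative entropy determines the teacher's endpoint}
\label{sec:stability}

Suppose that we encode data from $P$ with the flow of another distribution $Q$.
The next theorem bounds the change in the endpoint by the excess log-loss of $Q$.
For $\kappa>0$ and $w\ge0$, define
\[
\Psi(\kappa,w):=15\,\kappa\,\log\log(16+w/\kappa).
\]

\begin{theorem}[Transport--entropy inequality for encoders]\label{thm:stability}
Let $P$ and $Q$ be distributions on $\R^d$ with finite second moments. Let
$\kappa>0$ and $w\ge 0$ satisfy
\[
\KL(\mu_0^P\,\|\,\mu_0^Q)\le\kappa,\qquad \tfrac12u^2W_2^2(P,Q)\le w.
\]
Then, for $Y\sim\mu_0^P$,
\begin{equation}\label{eq:stability}
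\boxed{\;\E|S_P(Y)-S_Q(Y)|^2\le\Psi(\kappa,w).\;}
\end{equation}
The same holds for a random pair $(P,Q)$ if the two hypotheses hold in expectation
and $Y$ has conditional law $\mu_0^P$.
\end{theorem}

By data processing, any positive upper bound on $\KL(P\|Q)$ can serve as $\kappa$.
Since $\Psi$ is homogeneous of degree one, the inequality can be read per pixel.
If the second moments are $O(d)$ and $u$ is fixed, an excess log-loss of $o(d)$
changes the endpoint by $o(d)$ in squared norm. The endpoint itself has mean
squared norm $d$. In particular, the endpoints can agree even when the two noised
laws are almost mutually singular.

\paragraph{Sharpness.}
If $P=\gamma$ and $Q$ is its translate by $v$, the encoders differ by the constant
vector $uv/\sqrt{1+u^2}$. The left side of \eqref{eq:stability} is then exactly
$2\,\KL(\mu_0^P\|\mu_0^Q)$. So the linear dependence on $\kappa$ cannot be improved.

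\paragraph{The direction matters.}
No such inequality holds for generators. Put weights $(\frac12,\frac12)$ and
$(\frac13,\frac23)$ on the two points $\pm(1,\dots,1)$. The relative entropy is
less than $1$, but every coupling of the two laws has mean squared distance at
least $2d/3$. A model can therefore encode correctly while generating poorly.

\paragraph{Why whole images give a small drift.}
The encoder of a point mass at $x$ sends $ux+z$ to $z$. Take $P$ to be the point
mass at a uniformly chosen training image and $Q$ to be the empirical
distribution, with total variance $V$ and $N\ge2$. Theorem~\ref{thm:stability}
bounds the mean drift energy by $\Psi(\log N,u^2V)$. This is the scaling predicted
by \citet{hoppe}, for every dataset and up to the doubly logarithmic factor.

\subsection{Errors at different noise levels}

The relative entropy $K(s):=\KL(\mu_s^P\|\mu_s^Q)$ decreases at a rate equal to
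the mean squared difference of the two fields \citep{verdu}. Together with the
monotonicity of $m_s^Q$, this bounds the mean squared separation of the
trajectories at time $s$ by $sK(0)$. That estimate allows the errors at all noise
levels to point in the same direction. The following lemma limits how far they
can do so.

\begin{lemma}[Comparison with an earlier noise level]\label{lem:lag}
For $0<\ell\le s$ there is a function $k_{s,\ell}\ge0$ with
$\int k_{s,\ell}\,\diff\mu_s^P=K(s-\ell)-K(s)$ such that, for all
$y,\delta\in\R^d$,
\begin{equation}\label{eq:lag}
\ip{\delta}{m_s^P(y)-m_s^Q(y+\delta)}\le
k_{s,\ell}(y)+\frac{|\delta|^2}{2(e^{2\ell}-1)}.
\end{equation}
\end{lemma}

If the trajectories are at $y$ and $y+\delta$, the left side is the growth rate of
$|\delta|^2/2$. The first term on the right has total expected integral at most
$\ell K(0)$, however long we integrate. The second term has little effect until
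time $e^{2\ell}$. After a time of order $\log(w/\kappa)$, the noise has removed
almost all of the difference between the two laws. A lag $\ell$ of order
$\log\log(w/\kappa)$ is therefore enough.

\section{Closed-form couplings on patches recover the teacher}
\label{sec:patch}

Let $X$ be an array of $D$ pixel values. It may hold one image or a whole dataset.
Fix a partition of its coordinates into \emph{patches}, and a partition of the
patches into \emph{groups}. Group $g$ consists of $N_g$ patches
$X_{g,1},\dots,X_{g,N_g}\in\R^{d_g}$, with empirical distribution $\theta_g$.
Split the noise $Z$ in the same way. The \emph{patch coupling} pairs $X$ with the
array
\begin{equation}\label{eq:patch}
(\xP)_{g,j}:=S_{\theta_g}(uX_{g,j}+Z_{g,j}).
\end{equation}
Each patch follows the field \eqref{eq:closed}, with the patches of its group as
the dataset. No parameters are fitted. The construction of \citet{hoppe} is the
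case of one group whose patches are whole images.

\begin{theorem}[Error of the patch coupling]\label{thm:patch}
Let $X$ have any distribution $P$ on $\mathcal A^D$, where
$\mathcal A\subset[-a,a]$ has $q$ elements. Let $\bar X_g$ be a patch of group $g$
with a uniform, independent index. Suppose that
\begin{equation}\label{eq:kappa}
\kappa\ \ge\
\underbrace{\frac1D\Big(\sum_gN_gH(\bar X_g)-H(X)\Big)}_{\text{cost of cutting and pooling}}
+\underbrace{\frac1D\sum_gq^{d_g}\log(N_g+1)}_{\text{cost of the patch counts}}.
\end{equation}
Then
\begin{equation}\label{eq:patchbound}
\boxed{\;\frac1D\,\E|\xP-\xT|^2\le4\,\Psi(\kappa,2a^2u^2).\;}
\end{equation}
Moreover, the law of $\xP$ has relative entropy at most $\kappa D$ with respect to
$\gamma$.
\end{theorem}

The flow in \eqref{eq:patch} is built from the same patches that it encodes. The
proof handles this dependence by conditioning on the patch counts and comparing
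both endpoints with the encoder of the conditional distribution.

\subsection{For stationary fields, a single image is enough}

Let $(X(j))_{j\in\mathbb Z^2}$ be a real random field whose law is invariant under
translations. Let $X$ be its restriction to an $n\times n$ square, so that
$d=n^2$. The ideal teacher uses the exact joint law of all these pixels. For the
patch coupling, cut the square after every $b$-th row and column, and group the
resulting rectangles by shape. There are at most four groups. This defines a
function of the image and its noise that does not refer to the law of the field.

\begin{theorem}[Recovery from one image]\label{thm:stationary}
Let the field be stationary with $\E X(0)^2<\infty$. Fix $u$, and let $n\to\infty$
with $b=b(n)\le n$.
\begin{enumerate}
\item[(i)] If $b\to\infty$ and $b^2/\log n\to0$, then
\[
\boxed{\;\frac1d\,\E|\xP-\xT|^2\longrightarrow0.\;}
\]
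\item[(ii)] If $b^2/\log n\to\infty$, then $\frac1d\E|\xP-Z|^2\to0$.
\item[(iii)] If the field has a finite alphabet and positive entropy rate
$h=\lim H(X)/d$, these two limits are different:
$\liminf\frac1d\E|\xT-Z|^2>0$.
\end{enumerate}
\end{theorem}

The choice $b=\lceil(\log n)^{1/4}\rceil$ works in (i) for all fields at once. The
field may have long-range dependence, and it may be a mixture of infinitely many
different textures. For large stationary images, this identifies what the teacher
uses to select an endpoint. Up to vanishing error per pixel, it uses only the
injected noise, the image, and the frequencies of small patches \emph{within that
image}.

\subsection{For Markov fields, the dataset size does not depend on the resolution}

A distribution on $n\times n$ images is \emph{Markov of range $r$} if, for every
set $B$ of pixels, the values in $B$ are conditionally independent of the
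remaining values given those outside $B$ within $\ell^\infty$-distance $r$ of $B$.
The interactions may be arbitrarily strong and may vary with position. Given $N$
independent images, cut each one as above. Now let a group consist of the $N$
patches at one location.

\begin{theorem}[Recovery at every resolution]\label{thm:markov}
Let the image distribution be Markov of range $r\ge1$, with pixel values in a set
of $q\ge2$ points in $[-a,a]$. For all $n$, $N$ and $b$, the expected squared
distance per pixel between the patch endpoints and the ideal teacher's endpoints
of the $N$ training images is at most
\[
4\,\Psi(\kappa,2a^2u^2),\qquad
\kappa=\frac{4r\log q}{b}+\frac{q^{b^2}\log(N+1)}{N}.
\]
For $b=\lfloor\sqrt{\log N/(2\log q)}\rfloor$ and $N\to\infty$, this is
$O(\log\log\log N/\sqrt{\log N})$, with a constant that depends only on $q$, $r$,
$a$ and $u$.
\end{theorem}

For these distributions, the exponential dependence on $d$ found by \citet{hoppe}
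comes from applying the formula \eqref{eq:closed} to whole images. The same
formula on patches reaches any fixed accuracy with a number of images that does
not grow with $d$.

\section{Lipschitz students see the same training problem}
\label{sec:student}

Consider pairs $(x^i,x_1^i)$, $i\le N$. For a one-step student $f$ and a velocity
field $v$, define the root mean square losses per pixel by
\begin{align*}
\mathcal R(f)^2&=\frac1{Nd}\sum_i|f(x_1^i)-x^i|^2,\\
\mathcal F(v)^2&=\frac1{Nd}\sum_i\int_0^1
\big|v_t\big((1-t)x^i+tx_1^i\big)-(x_1^i-x^i)\big|^2\diff t.
\end{align*}

\begin{corollary}\label{cor:student}
Let $\eta$ be the root mean square distance per pixel between the patch endpoints
and the teacher endpoints of the training images. Simultaneously for all
$L$-Lipschitz $f$ and all $v$ that are $L$-Lipschitz in space,
\[
|\mathcal R_{\mathrm{patch}}(f)-\mathcal R_{\mathrm{teacher}}(f)|\le L\eta,\qquad
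|\mathcal F_{\mathrm{patch}}(v)-\mathcal F_{\mathrm{teacher}}(v)|\le(1+L)\eta.
\]
For a fixed $L$-Lipschitz $f$, the law $f_\#\gamma$ that it generates from fresh
noise satisfies
\[
W_2(f_\#\gamma,P)\le\|f(\xP)-X\|_{L^2}+L\,\|\xP-\xT\|_{L^2}.
\]
\end{corollary}

\begin{proof}
Moving $x_1^i$ by $\delta$ changes the two residuals by at most $L|\delta|$ and
$(1+L)|\delta|$. The triangle inequality gives the first two bounds. For the
third, use in addition that $(f(\xT),X)$ is a coupling of $f_\#\gamma$ and $P$.
\end{proof}

In the limits of Theorems~\ref{thm:stationary}(i) and~\ref{thm:markov} we have
$\E\eta^2\to0$. Hence, in any class of students with a bounded Lipschitz constant,
a minimiser of the patch loss asymptotically minimises the teacher loss. The
corollary does not assert that the class contains a good student.

\section{Conclusion}

The endpoint selected by an ideal teacher is controlled by likelihood. At a fixed
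noise level and with bounded second moments per pixel, the exact flow of any
distribution with small excess log-loss per pixel selects nearly the same
endpoint. For stationary fields of finite variance and for finite-alphabet Markov
fields, patch counts provide such a distribution, and its flow has a closed form.
For these two classes, the teacher's selection can therefore be recovered without
training.

The results have limits. The rates are slow and the term $q^{b^2}$ is large, so the
bounds give no useful guarantee at the sizes of current image benchmarks. An error
measured per pixel does not see a small number of global directions, which may
matter for perceived quality. We compare with the exact population flow, from
which a trained network may differ. Finally, we do not know whether the doubly
logarithmic factor in Theorem~\ref{thm:stability} is necessary.

\appendix
\section{Proofs}
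\label{app:proofs}

\subsection{Basic properties of the flow}

For $X\sim P$, put
\[
\Lambda_s^P(y):=\log\frac{\mu_s^P(y)}{\gamma(y)}
=\log\E\exp\Big(u_s\ip{y}{X}-\tfrac12u_s^2|X|^2\Big).
\]
This function is smooth in $(s,y)$ and convex in $y$. Its gradient is $m_s^P$, and
its Hessian is $\Cov(u_sX\mid u_sX+Z=y)$. In particular $m_s^P$ is monotone:
$\ip{y-y'}{m_s^P(y)-m_s^P(y')}\ge0$.

\begin{lemma}\label{lem:flow}
Let $P$ have finite second moment. The flow $\Phi_s$ of \eqref{eq:flow} exists for
all $s\ge0$, is $1$-Lipschitz, and sends $\mu_0^P$ to $\mu_s^P$. It converges
pointwise to a $1$-Lipschitz map $S_P$ that sends $\mu_0^P$ to $\gamma$. The
encoder of a product measure acts separately on each factor, and the encoder of a
point mass at $x$ is $y\mapsto y-ux$.
\end{lemma}

\begin{proof}
The exponential in the definition of $\Lambda_s^P$ is at most $e^{|y|^2/2}$. By
Jensen's inequality, its mean is at least $\exp(-u|y|\,\E|X|-u^2\E|X|^2/2)$. Hence
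$|m_s^P(y)|\le C_Re^{-s}$ for $|y|\le R$, with a finite constant $C_R$.
Monotonicity gives $\frac{\diff}{\diff s}|y_s|\le|m_s^P(0)|$ almost everywhere. So
every solution is bounded, exists for all time, and converges. Monotonicity also
shows that the distance between two solutions does not increase.

The densities solve the Ornstein--Uhlenbeck equation
$\partial_s\mu_s^P=\operatorname{div}(\mu_s^Pm_s^P)$. Liouville's formula gives
$\mu_s^P(\Phi_s(y))\det\nabla\Phi_s(y)=\mu_0^P(y)$. Thus $\Phi_s$ sends $\mu_0^P$ to
the restriction of $\mu_s^P$ to the range of $\Phi_s$. This restriction has mass
one, so it equals $\mu_s^P$. As $s\to\infty$, $\mu_s^P$ converges weakly to
$\gamma$. The last two claims follow from the definition of $m_s^P$.
\end{proof}

\subsection{The transport--entropy inequality}

Write $\mu_s=\mu_s^P$ and $\nu_s=\mu_s^Q$, and let $w_0=\frac12u^2W_2^2(P,Q)$.
Unit-covariance Gaussians with means $u_sx$ and $u_sx'$ have relative entropy
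$u_s^2|x-x'|^2/2$. Averaging over an optimal coupling and using the joint
convexity of relative entropy gives
\begin{equation}\label{eq:decay}
K(s)\le w_0e^{-2s}.
\end{equation}
In particular, $K$ is finite.

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
Put $\rho=e^{-\ell}$ and $\beta=1-\rho^2$. The Gaussian kernel
$\xi\mapsto\mathcal N(\rho\xi,\beta I)$ sends $\mu_{s-\ell}$ to $\mu_s$ and
$\nu_{s-\ell}$ to $\nu_s$. Let $\pi_y^P$ and $\pi_y^Q$ be the two conditional laws
of the input $\xi$ given the output $y$. For example,
\[
\pi_y^Q(\diff\xi)=\frac{\nu_{s-\ell}(\xi)\,e^{-|y-\rho\xi|^2/(2\beta)}}
{(2\pi\beta)^{d/2}\,\nu_s(y)}\,\diff\xi.
\]
Define $k_{s,\ell}(y)=\KL(\pi_y^P\|\pi_y^Q)$. The two joint laws of input and
output use the same kernel, so their relative entropy is $K(s-\ell)$. Conditioning
on the output instead, the chain rule gives
$K(s-\ell)=K(s)+\int k_{s,\ell}\,\diff\mu_s$.

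Fix $y$ and $\delta$, and let $\psi(\xi)=\rho\ip{\delta}{\xi}/\beta$.
Differentiating the convolution formula for $\mu_s$ gives
$\rho\int\xi\,\diff\pi_y^P=y+\beta\nabla\log\mu_s(y)=\rho^2y+\beta m_s^P(y)$. Hence
\begin{equation}\label{eq:mean}
\int\psi\,\diff\pi_y^P=\ip{\delta}{m_s^P(y)}+\frac{\rho^2}{\beta}\ip{\delta}{y}.
\end{equation}
Completing the square gives
\begin{align}
\log\int e^{\psi}\,\diff\pi_y^Q
&=\log\frac{\nu_s(y+\delta)}{\nu_s(y)}+\frac{|y+\delta|^2-|y|^2}{2\beta}\notag\\
&=\Lambda_s^Q(y+\delta)-\Lambda_s^Q(y)
+\frac{\rho^2}{\beta}\Big(\ip{\delta}{y}+\frac{|\delta|^2}{2}\Big).\label{eq:mgf}
\end{align}
The Gibbs variational inequality states that
$\int\psi\,\diff\pi_y^P\le k_{s,\ell}(y)+\log\int e^\psi\diff\pi_y^Q$. Insert
\eqref{eq:mean} and \eqref{eq:mgf}, and use $\rho^2/\beta=1/(e^{2\ell}-1)$:
\[
\ip{\delta}{m_s^P(y)}\le k_{s,\ell}(y)+\Lambda_s^Q(y+\delta)-\Lambda_s^Q(y)
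+\frac{|\delta|^2}{2(e^{2\ell}-1)}.
\]
By convexity, $\Lambda_s^Q(y+\delta)-\Lambda_s^Q(y)\le\ip{\delta}{m_s^Q(y+\delta)}$.
This proves \eqref{eq:lag}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Start the flows of $P$ and $Q$ at the same point $Y\sim\mu_0$. Denote their
positions by $Y_s$ and $Y_s+\delta_s$. Then $Y_s\sim\mu_s$, $\delta_0=0$, and
\begin{equation}\label{eq:separation}
\frac12\frac{\diff}{\diff s}|\delta_s|^2
=\ip{\delta_s}{m_s^P(Y_s)-m_s^Q(Y_s+\delta_s)}.
\end{equation}
We will show that, for every $\lambda\ge1$,
\begin{equation}\label{eq:linear}
\E|\delta_\infty|^2\le9\lambda K(0)+6w_0\exp(-e^\lambda).
\end{equation}

\emph{Step 1: a bound on short intervals.}
Let $g_s=m_s^P-m_s^Q$. Apply \eqref{eq:lag} with $\delta=2\ell g_s(y)$, divide by
$\ell$, and let $\ell\downarrow0$. This gives
\[
\liminf_{\ell\downarrow0}\frac{k_{s,\ell}(y)}{\ell}\ge2|g_s(y)|^2-|g_s(y)|^2
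=|g_s(y)|^2.
\]
By Lemma~\ref{lem:lag}, $K$ is nonincreasing. Fatou's lemma gives
$\E|g_s(Y_s)|^2\le-K'(s)$ wherever $K$ is differentiable. Therefore
$\int_{s_1}^{s_2}\E|g_s(Y_s)|^2\diff s\le K(s_1)$ for $0\le s_1<s_2$. Since $m_s^Q$
is monotone, the right side of \eqref{eq:separation} is at most
$|\delta_s|\,|g_s(Y_s)|$. Integrating and using the Cauchy--Schwarz inequality, we
get
\begin{equation}\label{eq:short}
\|\delta_{s_2}\|_{L^2}\le\|\delta_{s_1}\|_{L^2}+\sqrt{(s_2-s_1)K(s_1)}.
\end{equation}
Set $\ell=\lambda/2$. Then \eqref{eq:short} gives $\E|\delta_\ell|^2\le\ell K(0)$.

\emph{Step 2: the long interval.}
Let $s_*=\ell+e^{2\ell}-1$. For $s\ge\ell$, \eqref{eq:separation} and
\eqref{eq:lag} give
\[
\frac{\diff}{\diff s}|\delta_s|^2\le2k_{s,\ell}(Y_s)+\frac{|\delta_s|^2}{e^{2\ell}-1}.
\]
Apply Gr\"onwall's inequality to each trajectory on $[\ell,s_*]$, where the
amplification factor is at most $e$. Then take expectations:
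\[
\E|\delta_{s_*}|^2\le
e\Big(\E|\delta_\ell|^2+2\int_\ell^{s_*}\big(K(s-\ell)-K(s)\big)\diff s\Big).
\]
The integral equals $\int_0^\ell K-\int_{s_*-\ell}^{s_*}K$, which is at most
$\ell K(0)$. Hence $\E|\delta_{s_*}|^2\le3e\ell K(0)$.

\emph{Step 3: the tail.}
Apply \eqref{eq:short} on the intervals $[s_*+j,s_*+j+1]$, $j\ge0$. By
\eqref{eq:decay} and Fatou's lemma,
\[
\|\delta_\infty\|_{L^2}\le\sqrt{3e\ell K(0)}+\frac{\sqrt{w_0}\,e^{-s_*}}{1-e^{-1}}.
\]
Square this and use $(x+y)^2\le2x^2+2y^2$. We have $6e\ell=3e\lambda\le9\lambda$,
$2(1-e^{-1})^{-2}\le6$ and $2s_*\ge e^\lambda$. This proves \eqref{eq:linear}.

The right side of \eqref{eq:linear} is linear in $K(0)$ and $w_0$, so it can be
averaged over a random pair $(P,Q)$. Finally, take
$\lambda=\log\log(16+w/\kappa)$, which is at least $1$. Then
$w\exp(-e^\lambda)\le\kappa$, and the bound is at most
$9\lambda\kappa+6\kappa\le\Psi(\kappa,w)$.
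\end{proof}

We will use the following consequence to quantise real pixel values.

\begin{lemma}\label{lem:perturb}
Let $X\sim P$ and $\widetilde X\sim\widetilde P$ be square integrable, with any
joint law, and let $Z\sim\gamma$ be independent of the pair. Then
\[
\|S_P(uX+Z)-S_{\widetilde P}(u\widetilde X+Z)\|_{L^2}\le4u\|X-\widetilde X\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Put $c=u\|X-\widetilde X\|_{L^2}$, and assume $c>0$, as otherwise there is nothing
to prove. By \eqref{eq:decay}, Theorem~\ref{thm:stability} applies with
$\kappa=w=c^2/2$. Since $15\log\log17\le16$, changing the encoder at the input
$uX+Z$ costs at most $\sqrt8\,c$. Since $S_{\widetilde P}$ is $1$-Lipschitz,
changing the input costs at most $c$.
\end{proof}

\subsection{The patch coupling}

\begin{proof}[Proof of Theorem~\ref{thm:patch}]
Let $\theta=(\theta_g)_g$, which is a function of $X$. Let $P_\theta$ be the
conditional law of $X$ given $\theta$, and let
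$Q_\theta=\bigotimes_g\theta_g^{\otimes N_g}$. Put $Y=uX+Z$. Given $\theta$, the
law of $Y$ is $\mu_0^{P_\theta}$. By the product rule in Lemma~\ref{lem:flow},
\[
\xP=S_{Q_\theta}(Y),\qquad\xT=S_P(Y).
\]

Each $\theta_g$ is specified by $q^{d_g}$ counts in $\{0,\dots,N_g\}$, so
$H(\theta)\le\sum_gq^{d_g}\log(N_g+1)$. The first term in \eqref{eq:kappa} is
nonnegative, by subadditivity and concavity of entropy. Consequently
\begin{equation}\label{eq:kl1}
\E\,\KL(P_\theta\|P)=H(\theta)\le\kappa D.
\end{equation}
Because $\theta_g$ is the empirical distribution of its group,
\[
-\log Q_\theta(X)=-\sum_g\sum_j\log\theta_g(X_{g,j})=\sum_gN_gH(\theta_g),
\]
where $H(\theta_g)$ denotes the entropy of the distribution $\theta_g$. The mean of
this random distribution is the law of $\bar X_g$. By concavity,
$\E H(\theta_g)\le H(\bar X_g)$. Since $H(X\mid\theta)=H(X)-H(\theta)$, we obtain
\begin{equation}\label{eq:kl2}
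\E\,\KL(P_\theta\|Q_\theta)=\E[-\log Q_\theta(X)]-H(X\mid\theta)
\le\sum_gN_gH(\bar X_g)-H(X)+H(\theta)\le\kappa D.
\end{equation}

The laws $P$, $P_\theta$ and $Q_\theta$ are supported in $[-a,a]^D$, so their
squared Wasserstein distances are at most $4a^2D$. Apply
Theorem~\ref{thm:stability} to the random pairs $(P_\theta,P)$ and
$(P_\theta,Q_\theta)$, using \eqref{eq:kl1}, \eqref{eq:kl2} and data processing.
Both $\xT$ and $\xP$ are then within mean squared distance
$D\,\Psi(\kappa,2a^2u^2)$ of $S_{P_\theta}(Y)$. The triangle inequality gives
\eqref{eq:patchbound}.

For the last claim, recall that $S_{Q_\theta}$ sends $\mu_0^{Q_\theta}$ to
$\gamma$. By data processing, the conditional law of $\xP$ given $\theta$ has
relative entropy at most $\KL(P_\theta\|Q_\theta)$ with respect to $\gamma$. Now use
convexity and \eqref{eq:kl2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
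Let $X$ be one image, with patches $B_1,B_2,\dots$, and let $d=n^2$. Let
$\partial B_j$ consist of the pixels of $B_j$ within distance $r$ of another patch.
By the Markov property, the values in $B_j\setminus\partial B_j$ are conditionally
independent of those outside $B_j$ given those in $\partial B_j$. Hence
$I(X_{B_j};X_{B_j^c})\le H(X_{\partial B_j})\le|\partial B_j|\log q$. There are at
most $2n/b$ cuts, and each contributes at most $2rn$ boundary pixels. By the chain
rule,
\[
\sum_jH(X_{B_j})-H(X)=\sum_jI(X_{B_j};X_{B_1},\dots,X_{B_{j-1}})
\le\frac{4rd\log q}{b}.
\]

Apply Theorem~\ref{thm:patch} to the array of all $N$ images, with $D=Nd$. Its law
is a product, so its encoder applies the ideal teacher to each image. Its entropy
is $NH(X)$, and a random patch of group $j$ has the law of $X_{B_j}$. The first
term of \eqref{eq:kappa} is thus at most $4r\log q/b$. There are at most $d$
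groups, so the second term is at most $q^{b^2}\log(N+1)/N$. For the stated choice
of $b$ we have $q^{b^2}\le\sqrt N$, and $\kappa$ is of order $1/\sqrt{\log N}$.
\end{proof}

\subsection{Stationary fields}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(i)]
Suppose first that the field takes $q<\infty$ values. Let $h_b$ be the entropy of a
$b\times b$ square divided by $b^2$. By stationarity, all full patches have the
same law. The remaining patches cover at most $2bn$ pixels. Therefore
\begin{equation}\label{eq:rate}
0\le\frac1d\Big(\sum_gN_gH(\bar X_g)-H(X)\Big)\le h_b-h_n+\frac{2b\log q}{n}.
\end{equation}
Fixing $b$ and letting $n\to\infty$ shows that $\limsup h_n\le\inf_bh_b$. So $h_n$
converges to $h=\inf_bh_b$. Theorem~\ref{thm:patch} applies with
\[
\kappa_n=h_b-h_n+\frac{2b\log q}{n}+\frac{4q^{b^2}\log(d+1)}{d}.
\]
If $b\to\infty$ and $b^2=o(\log n)$, then $h_b-h_n\to0$ and $q^{b^2}=n^{o(1)}$.
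Hence $\kappa_n\to0$, and the bound \eqref{eq:patchbound} tends to zero.

For a general field, fix $\zeta>0$. Choose a measurable function $\phi$ with
finitely many values such that $\E|X(0)-\phi(X(0))|^2\le\zeta^2$. The field
$\widetilde X(j)=\phi(X(j))$ is stationary, and
$\|X-\widetilde X\|_{L^2}\le\zeta\sqrt d$. Use the same noise $Z$ for both fields.
By Lemma~\ref{lem:perturb}, their teacher endpoints are within $4u\zeta\sqrt d$ in
$L^2$.

The same is true of their patch endpoints. To see this, condition on $X$ and apply
Lemma~\ref{lem:perturb} to a uniformly chosen patch of group $g$ and its quantised
version. Their laws are the empirical distributions $\theta_g$ and
$\widetilde\theta_g$. Multiplying the squared inequality by $N_g$ gives
\[
\sum_j\E_Z\big|S_{\theta_g}(uX_{g,j}+Z_{g,j})
-S_{\widetilde\theta_g}(u\widetilde X_{g,j}+Z_{g,j})\big|^2
\le16u^2\sum_j|X_{g,j}-\widetilde X_{g,j}|^2.
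\]
Sum over $g$ and average over $X$. Together with the finite-alphabet case, the two
comparisons yield
\[
\limsup_{n\to\infty}d^{-1/2}\|\xP-\xT\|_{L^2}\le8u\zeta.
\]
Since $\zeta$ is arbitrary, the limit is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(ii)]
Let $P_X$ be the point mass at $X$, and let
$Q_\theta=\bigotimes_g\theta_g^{\otimes N_g}$ as before. Their encoders send $uX+Z$
to $Z$ and to $\xP$, respectively. There are $\lceil n/b\rceil^2\le4d/b^2$ patches,
and $N_g\le d$. Thus
\[
\KL(P_X\|Q_\theta)\le\sum_gN_g\log N_g\le\frac{8d\log n}{b^2},\qquad
W_2^2(P_X,Q_\theta)=\sum_g\frac1{N_g}\sum_{j,k}|X_{g,j}-X_{g,k}|^2\le2|X|^2.
\]
Theorem~\ref{thm:stability}, applied to this random pair, gives
\[
\frac1d\,\E|\xP-Z|^2\le\Psi\Big(\frac{8\log n}{b^2},\,u^2\E X(0)^2\Big)
\longrightarrow0.\qedhere
\]
\end{proof}

Part (iii) rests on a lower bound for the teacher's drift. Let
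\[
\mathcal L(s):=\E\big|u_sX-m_s^P(u_sX+Z)\big|^2=\E\big|Z-\E[Z\mid u_sX+Z]\big|^2\le d
\]
be the optimal noise-prediction loss at time $s$.

\begin{proposition}\label{prop:lower}
If $X$ is bounded, then $\E|\xT-Z|^2\ge\mathcal L(s)^2/(16d)$ for every $s\ge0$.
\end{proposition}

\begin{proof}
Let $Y=uX+Z$, $J_s=\nabla\Phi_s(Y)$ and $A_s=\nabla m_s^P(\Phi_s(Y))$. Then
$J_s'=-A_sJ_s$, $\|J_s\|_{\mathrm{op}}\le1$, $A_s\succeq0$ and
$\E\tr A_s=\mathcal L(s)$. Since $X$ is bounded, $A_s=O(e^{-2s})$ uniformly, and
$J_s$ converges to $J_\infty=\nabla S_P(Y)$. The quantity
$\Gamma(s)=\E\tr(I-J_sJ_s^\top)$ is nondecreasing, with a limit
$\Gamma_\infty\le d$. Gaussian integration by parts gives
\[
\E|\xT-Z|^2=2d-2\,\E\tr J_\infty
=\Gamma_\infty+\E\|I-J_\infty\|_F^2\ge\Gamma_\infty.
\]
The eigenvalues of $I-J_sJ_s^\top$ lie in $[0,1]$, so its squared Frobenius norm is
at most its trace. By the Cauchy--Schwarz inequality,
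\begin{equation}\label{eq:gamma}
\Gamma'(s)=2\,\E\tr(A_sJ_sJ_s^\top)
\ge2\mathcal L(s)-2\sqrt{\Gamma_\infty\,\E\tr A_s^2}.
\end{equation}

We use the following identity \citep{payaro}: for bounded $X$ and $\tau>0$,
\[
\frac{\diff}{\diff\tau}\E\tr\Cov(X\mid\sqrt\tau X+Z)
=-\E\tr\big(\Cov(X\mid\sqrt\tau X+Z)^2\big).
\]
With $\tau=u_s^2$, it reads $\mathcal L'=-2\mathcal L+2\,\E\tr A_s^2$. Since
$0\le\mathcal L\le d$, this implies
\[
\int_s^{s+1}\E\tr A_t^2\,\diff t\le\frac{3d}{2},\qquad
2\int_s^{s+1}\mathcal L(t)\,\diff t\ge(1-e^{-2})\mathcal L(s).
\]
Integrating \eqref{eq:gamma} over $[s,s+1]$ now gives
\[
(1-e^{-2})\mathcal L(s)\le\Gamma_\infty+\sqrt{6d\,\Gamma_\infty}
\le(1+\sqrt6)\sqrt{d\,\Gamma_\infty}.
\]
The claim follows because $(1+\sqrt6)/(1-e^{-2})<4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}(iii)]
Let the alphabet consist of $q$ points in $[-a,a]$ with minimum spacing $c>0$. Fix
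$s\ge0$, independent of $n$, such that $u_s^2a^2\le h$, and put $V=u_sX+Z$. Then
$I(X;V)\le u_s^2\E|X|^2/2\le hd/2$. Since $H(X)\ge hd$, we have
$\sum_jH(X(j)\mid V)\ge hd/2$.

Estimate each pixel by rounding $\E[X(j)\mid V]$ to the alphabet, and let $p$ be
the error probability averaged over pixels. Fano's inequality and concavity give
\[
-p\log p-(1-p)\log(1-p)+p\log q\ge h/2.
\]
So $p\ge p_0$ for some $p_0>0$ that depends only on $h$ and $q$. An error requires
$|X(j)-\E[X(j)\mid V]|\ge c/2$. Hence $\mathcal L(s)\ge u_s^2c^2p_0\,d/4$, and
Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\end{document}
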